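\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}[1]{(\mathbb{R}^{n})^{\otimes #1}}
\newcommand{\stirling}[2]{\genfrac\{\}{0pt}{}{#1}{#2}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Alternating Group Equivariant Neural Networks without Jellyfish}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the characterisation, due to Comes
and Pearce--Crump, of the linear layer functions between tensor powers of
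$\R^n$ that are equivariant to the alternating group $A_n$. We label each
entry of a weight matrix by a set partition and a permutation. Equivariance
then says that only the sign of the permutation matters, and the basis is found
by checking when two labels refer to the same entry. The argument also covers
features, biases and local symmetries.
\end{abstract}

\section{Introduction}

When the data in a learning problem has a symmetry, it is natural to ask that
every layer of a neural network respect it. This property, called
\textit{equivariance}, ties the entries of each weight matrix together, and to
build such a network one has to know exactly which entries share a parameter.
For the symmetric group $S_n$, which is the relevant group for sets and graphs,
the answer is given by set partitions \citep{deepsets,maronA}.

In this paper, we consider the alternating group $A_n$. Building on
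\citet{comes}, \citet[Theorem 6.16]{jellyfish} gave a basis for the linear,
$A_n$--equivariant layer functions between any two tensor powers of $\R^n$.
Both authors proceed in three stages. They classify the $S_n$ orbits on the
entries of the matrix, they work out how many $A_n$ orbits each one contains,
and they tell those orbits apart by constructing an invariant function from a
set partition diagram and a determinant, which is drawn as a \textit{jellyfish}.

Our approach is to impose equivariance on permutations first, and to pass to
the entries of the matrix afterwards. A function on $S_n$ that is unchanged by
multiplication by even permutations is a function of the sign. Hence every set
partition starts with two parameters, and the only question is whether they are
forced to be equal. Answering it takes one line in each of two cases, and
replaces both the second and the third stage above.

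Our contributions, which begin in Section \ref{alt}, are the following.
\begin{enumerate}
\item We prove the basis theorem and its dimension formula without calculating
  a stabiliser or the size of an orbit, and without constructing any auxiliary
  equivariant map. The only group theory needed is that $\sgn$ is a
  homomorphism and that a transposition is odd.
\item We check that our basis is the jellyfish basis, signs included, and we
  correct the published statements in two degenerate cases.
\item We obtain the extensions to features, biases and local symmetries from
  the same argument.
\end{enumerate}

\section{Preliminaries}

Fix integers $k,l\geq 0$ and $n\geq 2$; for $n=1$, see Remark \ref{degenerate}.
We put $m=l+k$ and $[n]=\{1,\dots,n\}$, and we abbreviate the values of $\sgn$
to $+$ and $-$ in superscripts.

A permutation $\sigma\in S_n$ acts on a tuple with entries in $[n]$ by acting
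on each entry. The space $\T{k}$ has the standard basis
$e_J=e_{j_1}\otimes\dots\otimes e_{j_k}$, indexed by $J\in[n]^k$, and the rule
$\sigma e_J=e_{\sigma J}$ makes it a representation of $S_n$ and of $A_n$.

\section{Group Equivariant Neural Networks}

The networks that we consider alternate fixed, pointwise activation functions
with learnable linear maps $M:\T{k}\to\T{l}$ that commute with the action of
$A_n$. Such a map is called \textit{equivariant}, and these maps form the vector
space $\Hom_{A_n}(\T{k},\T{l})$. Characterising the networks means finding a
basis of this space.

We join a row index $I\in[n]^l$ and a column index $J\in[n]^k$ into one tuple
$w=(I,J)\in[n]^m$, and write $M_w$ for the corresponding entry of $M$. The
coefficient of $e_{\alpha I}$ in $M(\alpha e_J)$ is $M_{\alpha w}$, and its
coefficient in $\alpha(Me_J)$ is $M_w$. Hence $M$ is equivariant if and only if
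\begin{equation}\label{equiv}
  M_{\alpha w}=M_w \qquad\text{for all }\alpha\in A_n\text{ and }w\in[n]^m.
\end{equation}

\section{Set Partitions}

Let $\Pi_{m,n}$ be the set of all set partitions of $[m]$ into at most $n$
blocks, and write $|\pi|$ for the number of blocks of $\pi$. The
\textit{pattern} of a tuple is the set partition of its positions in which two
positions share a block exactly when they hold the same value.

For $\pi\in\Pi_{m,n}$, number the blocks $B_1,\dots,B_{|\pi|}$ in increasing
order of their least elements. The \textit{block labelling} $w_\pi\in[n]^m$ is
the tuple with value $i$ on $B_i$. For example, if $\pi=\{1,3\mid 2,5\mid 4\}$,
then $w_\pi=(1,2,1,3,2)$.

\begin{lemma}\label{labels}
\leavevmode
\begin{enumerate}
\item[(a)] Every $w\in[n]^m$ equals $\sigma w_\pi$ for some
  $\pi\in\Pi_{m,n}$ and $\sigma\in S_n$.
\item[(b)] We have $\sigma w_\pi=\sigma' w_{\pi'}$ if and only if $\pi=\pi'$
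  and $\sigma,\sigma'$ agree on $1,\dots,|\pi|$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), let $\pi$ be the pattern of $w$. The map that sends $i$ to the value
of $w$ on $B_i$ is injective, so it extends to a permutation $\sigma$ of $[n]$.
Part (b) holds because $\sigma w_\pi$ has pattern $\pi$ and has the value
$\sigma(i)$ on $B_i$.
\end{proof}

\section{Alternating Group}\label{alt}

\subsection{A Basis of $\Hom_{A_n}(\T{k},\T{l})$}

\begin{definition}\label{matrices}
For $\pi\in\Pi_{m,n}$, let $X_\pi$ be the matrix with a $1$ in each position of
the form $\sigma w_\pi$, $\sigma\in S_n$, and with $0$ elsewhere. Define
$X_\pi^+$ in the same way using only even $\sigma$, and $X_\pi^-$ using only
odd $\sigma$.
\end{definition}

\begin{theorem}[Comes; Pearce--Crump]\label{main}
For $k,l\geq0$ and $n\geq2$, the matrices
\[
  X_\pi \quad (|\pi|\leq n-2)
  \qquad\text{and}\qquad
  X_\pi^+,\ X_\pi^- \quad (|\pi|=n-1\text{ or }n),
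\]
where $\pi$ runs over $\Pi_{l+k,n}$, form a basis of
$\Hom_{A_n}(\T{k},\T{l})$. In terms of Stirling numbers of the second kind, the
dimension of this space is
\begin{equation}\label{dimension}
  \sum_{t=0}^{n-2}\stirling{l+k}{t}+2\stirling{l+k}{n-1}+2\stirling{l+k}{n}.
\end{equation}
\end{theorem}

\begin{proof}
As $\alpha$ runs over $A_n$, the product $\alpha\sigma$ runs over all
permutations with the same sign as $\sigma$. So, by \eqref{equiv} and Lemma
\ref{labels}(a), a matrix $M$ is equivariant if and only if there are scalars
$\lambda_\pi^+,\lambda_\pi^-$ such that
\begin{equation}\label{rule}
  M_{\sigma w_\pi}=\lambda_\pi^{\sgn\sigma}
  \qquad\text{for all }\pi\in\Pi_{m,n}\text{ and }\sigma\in S_n.
\end{equation}
Both signs occur in $S_n$, so $M$ determines these scalars.

A given choice of scalars defines a matrix by \eqref{rule} exactly when no
entry receives two different values. By Lemma \ref{labels}(b), a clash can only
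come from a single $\pi$ and two permutations that agree on $1,\dots,|\pi|$.
\begin{itemize}
\item If $|\pi|\geq n-1$, then two such permutations are equal, so
  $\lambda_\pi^+$ and $\lambda_\pi^-$ are unconstrained.
\item If $|\pi|\leq n-2$, then the identity and the transposition
  $(n-1\;\;n)$ are two such permutations, so clashes are avoided if and only if
  $\lambda_\pi^+$ and $\lambda_\pi^-$ have a common value $\lambda_\pi$.
\end{itemize}
Hence the equivariant matrices are precisely the matrices
\begin{equation}\label{weight}
  M=\sum_{|\pi|\leq n-2}\lambda_\pi X_\pi
   +\sum_{|\pi|\in\{n-1,\,n\}}
    \bigl(\lambda_\pi^+X_\pi^+ +\lambda_\pi^-X_\pi^-\bigr),
\end{equation}
where the coefficients are arbitrary and are determined by $M$. This is the
claimed basis, and counting the coefficients gives \eqref{dimension}.
\end{proof}

\begin{remark}\label{degenerate}
Theorems 6.4 and 6.16 of \citet{jellyfish} are stated for $n\geq1$, but the
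hypothesis $n\geq2$ is necessary. If $n=1$, then the matrices are $1\times1$
and there is one $\pi$, with $X_\pi^+=(1)$ and $X_\pi^-=(0)$. The basis is
therefore $X_\pi^+$ alone. Also, the sum in \eqref{dimension} starts there at
$t=1$. The term $t=0$ matters only when $k=l=0$, where it gives the correct
dimension, $1$.
\end{remark}

\begin{remark}\label{values}
The proof only ever asks whether two entries are equal. It therefore applies
unchanged when the entries $M_w$ lie in any vector space $W$, or indeed in any
abelian group: the solutions of \eqref{equiv} are the arrays \eqref{weight},
with unique coefficients in $W$.
\end{remark}

\subsection{Exit: the Jellyfish}

The proof of Theorem \ref{main} is complete. We now confirm that its matrices
are those of \citet{jellyfish}. For $X_\pi$, the two definitions are the same.
For $|\pi|\in\{n-1,n\}$, that paper makes the following construction.

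Place $n$ new positions in front of the $m$ old ones. Let $b_\pi$ be the set
partition with $n$ blocks whose $i^{\text{th}}$ block consists of the
$i^{\text{th}}$ new position together with $B_i$, where $B_n=\emptyset$ if
$|\pi|=n-1$. Let $g_\pi:\T{m}\to\T{n}$ send $e_w$ to the sum of all $e_K$ for
which $(K,w)$ has pattern $b_\pi$. The jellyfish is the linear map
$\det:\T{n}\to\R$ that sends $e_K$ to the determinant of the matrix with
columns $e_{K_1},\dots,e_{K_n}$. Setting $f_\pi=\det\circ\,g_\pi$, the two
basis matrices are the indicators of those $w$ of pattern $\pi$ for which
$f_\pi(e_w)=+1$ and $f_\pi(e_w)=-1$, respectively.

\begin{proposition}\label{same}
If $|\pi|\in\{n-1,n\}$, then $f_\pi(e_{\sigma w_\pi})=\sgn\sigma$ for all
$\sigma\in S_n$. Consequently, the two matrices just described are the
$X_\pi^+$ and $X_\pi^-$ of Definition \ref{matrices}.
\end{proposition}

\begin{proof}
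The tuple $(K,\sigma w_\pi)$ has pattern $b_\pi$ exactly when the entries of
$K$ are distinct and $K_i=\sigma(i)$ for $i\leq|\pi|$, that is, when
$K=(\sigma(1),\dots,\sigma(n))$. So $f_\pi(e_{\sigma w_\pi})$ is the
determinant of the permutation matrix of $\sigma$, which is $\sgn\sigma$. By
Lemma \ref{labels}, the $\sigma w_\pi$ are all of the tuples of pattern $\pi$.
\end{proof}

Equation \eqref{rule} also lets us fill in the weight matrix one entry at a
time. An example is worked out in Appendix \ref{example}.

\begin{algo}[The entry $M_w$ of the weight matrix]\label{algorithm}
\leavevmode
\begin{enumerate}
\item Let $\pi$ be the pattern of $w$. If $|\pi|\leq n-2$, return
  $\lambda_\pi$.
\item Otherwise, list the distinct values of $w$ in order of first appearance,
  followed by the missing element of $[n]$ if there is one. Read this list as
  $(\sigma(1),\dots,\sigma(n))$, so that $w=\sigma w_\pi$, and return
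  $\lambda_\pi^{\sgn\sigma}$.
\end{enumerate}
\end{algo}

\section{Adding Features and Biases}

\subsection{Features}

Let $A_n$ act trivially on the feature spaces $\R^{d_k}$ and $\R^{d_l}$. A
linear map $\T{k}\otimes\R^{d_k}\to\T{l}\otimes\R^{d_l}$ is an array of
$d_l\times d_k$ matrices $M_w$, and it is equivariant exactly when they satisfy
\eqref{equiv}. By Remark \ref{values} with $W=\R^{d_l\times d_k}$, the products
$X\otimes E_{i,j}$ form a basis of the equivariant maps, where $X$ runs over
the basis in Theorem \ref{main} and $E_{i,j}$ runs over the matrix units
of $W$.

\subsection{Biases}

Evaluating at $v=0$ shows that an affine map $v\mapsto Mv+c$ is equivariant if
and only if $c$ is fixed by $A_n$ and $M$ is equivariant. The fixed vectors
$c\in\T{l}$ are the solutions of \eqref{equiv} for $k=0$, so Theorem \ref{main}
gives a basis for them too.

\section{Related Work}

The description of $S_n$--equivariant maps by set partitions goes back to
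\citet{jones}, and was brought to neural networks by \citet{maronA}. Lemma
\ref{labels} is the elementary observation behind it. Block labellings, known
in combinatorics as restricted growth strings, are used in this setting by
\citet{partition,jellyfish}. Condition \eqref{equiv} is the usual
interpretation of equivariance as parameter sharing \citep{ravanbakhsh}.

For the alternating group, \citet{bloss} recognised that some $S_n$ orbits
split, and found the dimension when $k=l$. \citet{bhh} recovered this dimension
from the multiplicities of irreducible representations. \citet{daboul} wrote
the number of orbits of any permutation group on tuples as a weighted sum of
Stirling numbers. \citet{maronB} showed that the $A_n$ and $S_n$ layers
coincide when $k+l\leq n-2$. They used the classical fact that $A_n$ is
$(n-2)$-transitive \citep{dixon}, which is proved by transposing two unused
points. The transposition in our proof is that same device.

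The closest works are \citet[Section 4]{comes} and \citet[Section 6]{jellyfish},
to whom the theorem belongs. The idea of separating the two halves of an orbit
by a sign is Comes's, in the form of the determinant. Both papers first prove
that there are two halves, and then construct $f_\pi$ and prove that it is
$A_n$--invariant and that it separates them. In \citet{jellyfish}, the first of
these steps uses the Orbit--Stabiliser Theorem, and the second applies the
$S_n$ basis theorem to an auxiliary space with $n+l+k$ indices. Our proof needs
neither step. Even Proposition \ref{same}, which serves only to compare
definitions, makes no use of the invariance of $f_\pi$.

The saving can be explained in the standard language of double cosets. The
$A_n$ orbits of tuples with a given pattern of $t$ blocks correspond to
$A_n\backslash S_n/S_{n-t}$. The earlier proofs form the quotient $S_n/S_{n-t}$
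first, and must then analyse an action of $A_n$ on a set of size $n!/(n-t)!$.
We form the quotient $A_n\backslash S_n=\{+,-\}$ first, and are left with a set
of size two. The ingredients are classical, and our contribution is to use them
in this order. Comes also uses jellyfish to present a monoidal category by
generators and relations; that is a separate result, which we do not address.

\section{Conclusion}

We have derived the basis of the $A_n$--equivariant linear layers between
tensor powers of $\R^n$ from the single rule
$M_{\sigma w_\pi}=\lambda_\pi^{\sgn\sigma}$. The two parameters of a set
partition merge exactly when its block labelling leaves at least two elements
of $[n]$ unused. The resulting matrices are the ones that were previously
constructed with jellyfish, and each of their entries can be read directly from
its index.

\appendix

\section{The Weight Matrix for $n=3$, $k=2$ and $l=1$}\label{example}

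The five set partitions of $[3]$ have block labellings $111$, $112$, $121$,
$122$ and $123$. Only the first has at most $n-2=1$ blocks, so we name their
parameters $a$, $b^\pm$, $c^\pm$, $d^\pm$ and $h^\pm$, respectively.

Consider row $2$ and column $(1,2)$. Here $w=(2,1,2)$, whose pattern has block
labelling $121$. Algorithm \ref{algorithm} forms the list $(2,1,3)$, which is
an odd permutation, and returns $c^-$. With the columns in the order
$11,12,13,21,\dots,33$, the whole matrix is
\[
\begin{bmatrix}
a   & b^+ & b^- & c^+ & d^+ & h^+ & c^- & h^- & d^- \\
d^- & c^- & h^- & b^- & a   & b^+ & h^+ & c^+ & d^+ \\
d^+ & h^+ & c^+ & h^- & d^- & c^- & b^+ & b^- & a
\end{bmatrix}.
\]
It has $1+2\cdot3+2\cdot1=9$ parameters, in agreement with \eqref{dimension}.

\section{Equivariance to Local Symmetries}

Let $A_{n_1}\times\dots\times A_{n_p}$ act factor by factor, and consider a
linear map
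\[
  M:\bigotimes_{r=1}^p(\R^{n_r})^{\otimes k_r}
  \longrightarrow\bigotimes_{r=1}^p(\R^{n_r})^{\otimes l_r}.
\]
Factors with $n_r=1$ are one-dimensional and can be dropped. The entries of $M$
are indexed by $(w_1,\dots,w_p)$ with $w_r\in[n_r]^{l_r+k_r}$, and $M$ is
equivariant exactly when \eqref{equiv} holds in each $w_r$ separately.

Equivalently, $M$ is a solution of \eqref{equiv} in $w_1$ whose entries lie in
the space $W$ of equivariant matrices for the remaining $p-1$ factors. By
Remark \ref{values} and induction on $p$, the Kronecker products
$X_1\otimes\dots\otimes X_p$ form a basis of the equivariant maps, where $X_r$
runs over the basis in Theorem \ref{main} for $(n_r,k_r,l_r)$.

\end{document}
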